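\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sM}{\mathsf M}
\newcommand{\sD}{\mathsf D}

\begin{document}

\title{A threshold for the lifetime of the coupling in the null controllability of stochastic fourth order parabolic systems}
\author{Claude}
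\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two backward fourth order stochastic parabolic equations in a smooth bounded domain, with clamped boundary conditions and one control in the drift. Y.~Wang proved null controllability when the coupling coefficient has a fixed sign and stays away from zero on a deterministic cylinder in the control region. We ask whether it is enough that this holds up to a stopping time. To each stopping time we attach an index. The answer is yes if the index exceeds $1/3$. It is no if the index is less than $1/3$ and the control region is not dense. The first positive time at which the modulus of the Brownian motion reaches $t^\gamma$, $0\le\gamma<1/2$, has index $1-2\gamma$, so the threshold is $\gamma=1/3$. For control regions that are not dense, null controllability can also fail with a coupling that is everywhere positive, or everywhere of modulus one.
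\end{abstract}

\section{Introduction}

Fix $T>0$ and a one-dimensional standard Brownian motion $W$ on a complete probability space $(\Omega,\F,\Pb)$, with augmented natural filtration $\{\F_t\}_{t\ge0}$. We use the spaces $L^2_{\F_t}(\Omega;H)$, $L^2_{\mathbb F}(0,T;H)$ and $L^\infty_{\mathbb F}(0,T;H)$ of \cite[Section 2.6]{LZ}. ``Adapted'' always means progressively measurable, and relations between events hold up to null sets.

Let $G\subset\R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$, and let $G_0\subset G$ be nonempty and open. Put $Q=(0,T)\times G$, $Q_0=(0,T)\times G_0$ and $\Sigma=(0,T)\times\Gamma$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(G)$ or $L^2(G)^2$.

Our subject is the system introduced in \cite{Wang}:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy_1-\Delta^2y_1\,dt=(a_1y_1+a_2y_2+a_3Y_1)\,dt+Y_1\,dW&&\text{in }Q,\\
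&dy_2-\Delta^2y_2\,dt=(b_1y_1+b_2y_2+b_3Y_2+\one_{G_0}u)\,dt+Y_2\,dW&&\text{in }Q,\\
&y_i=\partial_\nu y_i=0,\quad i=1,2,&&\text{on }\Sigma,\\
&(y_1,y_2)(T)=y^T&&\text{in }G.
\end{aligned}\right.
\end{equation}
Here $a_1,a_2,b_1,b_2\in L^\infty_{\mathbb F}(0,T;L^\infty(G))$ and $a_3,b_3\in L^\infty_{\mathbb F}(0,T;W^{2,\infty}(G))$.

\begin{definition}
System \eqref{sys} is \emph{null controllable at time $T$} if for each $y^T\in L^2_{\F_T}(\Omega;L^2(G)^2)$ some $u\in L^2_{\mathbb F}(0,T;L^2(G_0))$ yields $y_1(0)=y_2(0)=0$ a.s.
\end{definition}

The control reaches the first equation only through $a_2$. Given a stopping time $\tau$, we consider the following condition.

\begin{assumption}\label{as}
There are a nonempty open set $G_1\subset G_0$ and a constant $\sigma>0$ such that one of the functions $\pm a_2$ is at least $\sigma$ almost everywhere on $\{(\omega,t,x):0<t<\min\{\tau(\omega),T\},\ x\in G_1\}$.
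\end{assumption}

Wang \cite[Theorem 1.1]{Wang} proved null controllability under Assumption \ref{as} with $\tau=T$. Since his $T$ is arbitrary, any positive constant $\tau$ will do. A continuous deterministic coupling therefore only needs to be nonzero at one point of $\{0\}\times G_0$. For a coupling with continuous random paths, this condition gives no more than a positive stopping time $\tau$. We determine, up to a borderline case, which stopping times are sufficient.

For an event $E$ and $t>0$, let $E^t=\{\Pb(E\mid\F_t)>0\}$. This is the smallest event in $\F_t$ that contains $E$. It consists of the paths for which $E$ is still possible at time $t$.

\begin{definition}
Let $\beta>0$. An event $E$ is \emph{$\beta$-accessible} if $\Pb(E)>0$ and
\[
\Pb(E)\ge \exp(-t^{-\beta})\,\Pb(E^t)\qquad\text{for all }t>0 .
\]
The \emph{index} $\iota(\tau)\in[0,\infty]$ of a stopping time $\tau$ is the infimum of those $\beta>0$ such that, for every $\delta>0$, the set $\{\tau\le\delta\}$ contains a $\beta$-accessible event of $\F_\delta$.
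\end{definition}

A positive constant has index $\infty$. By a \emph{smooth potential} we mean an adapted process $V$ with paths in $C^\infty(\overline Q)$ such that $[V]_p:=\operatorname{ess\,sup}_\omega\|V\|_{C^p(\overline Q)}$ is finite for every $p$. Our main result is the following dichotomy.

\begin{theorem}\label{main}
Let $\tau$ be a stopping time.
\begin{enumerate}
\item[(i)] If $\iota(\tau)>1/3$, then every system \eqref{sys} that satisfies Assumption \ref{as} is null controllable at time $T$.
\item[(ii)] If $\iota(\tau)<1/3$ and $\overline{G_0}\ne\overline G$, then there is a smooth potential $a_1$ such that \eqref{sys} with $a_2=\one_{\{t<\tau\}}$ and $a_3=b_1=b_2=b_3=0$ is not null controllable at time $T$.
\end{enumerate}
\end{theorem}

The index of a Brownian exit time is computed in Lemma \ref{exit}. This gives an explicit threshold.

\begin{corollary}\label{cor}
Let $c>0$, $0\le\gamma<1/2$ and $\tau=\inf\{t>0:|W(t)|\ge ct^\gamma\}$, so that $\tau>0$ a.s. If $\gamma<1/3$, Assumption \ref{as} implies null controllability. If $\gamma>1/3$ and $\overline{G_0}\ne\overline G$, it does not.
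\end{corollary}

The counterexamples do not depend on the coupling being switched off. The next theorem shows that $\sigma$ cannot be allowed to be random, however integrable $1/\sigma$ may be. It also shows that the sign condition cannot be replaced by $|a_2|\ge\sigma$.

\begin{theorem}\label{never}
Let $\overline{G_0}\ne\overline G$ and $a_3=b_1=b_2=b_3=0$. Let $\Phi:[1,\infty)\to[0,\infty)$ be any function. There are a smooth potential $a_1$ and two adapted couplings $a_2=a_2(\omega,t)$, one of each kind below, for which \eqref{sys} is not null controllable at time $T$.
\begin{enumerate}
\item[(i)] The paths of $a_2$ are smooth, and $0<\sigma(\omega)\le a_2\le1$ for a random variable $\sigma$ with $\E\,\Phi(1/\sigma)<\infty$.
\item[(ii)] $|a_2|\equiv1$, and each path of $a_2$ changes sign finitely many times.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $a_2=f(t,x,X(t))$, where $f$ is bounded and continuous and $X$ is an It\^o process in $\R^d$ with bounded drift and diffusion. Suppose that $f(0,x_0,X(0))\ne0$ for some $x_0\in G_0$. By Lemma \ref{exit} with $\gamma=0$, Assumption \ref{as} holds for a stopping time of index at least $1$. Hence \eqref{sys} is null controllable. The coupling $a_2=\cos W(t)$ is an example that is not covered by \cite{Wang}.
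\end{remark}

\begin{remark}
We do not settle the case $\iota(\tau)=1/3$. Remark \ref{critical} shows that it contains counterexamples: the negative part of Corollary \ref{cor} also holds for $\gamma=1/3$ and small $c$.
\end{remark}

Let $A=\Delta^2$ with domain $H^4(G)\cap H^2_0(G)$. The adjoint system for $z=(z_1,z_2)$ is
\begin{equation}\label{adj}
dz+Az\,dt=\sM z\,dt+\sD z\,dW,\quad z(0)=z^0\in L^2(G)^2,\qquad
\sM=-\begin{pmatrix}a_1&b_1\\a_2&b_2\end{pmatrix},\quad
\sD=-\begin{pmatrix}a_3&0\\0&b_3\end{pmatrix}.
\end{equation}
It\^o's formula gives $\E\langle y^T,z(T)\rangle-\langle y(0),z^0\rangle=\E\int_{Q_0}uz_2\,dx\,dt$. By the Hahn--Banach theorem in one direction and the uniform boundedness principle in the other, null controllability is equivalent to
\begin{equation}\label{obs}
\E|z(T)|^2\le C\,\E\int_{Q_0}z_2^2\,dx\,dt\qquad\text{for all }z^0\in L^2(G)^2 .
\end{equation}
Thus Theorem \ref{main}(i) is equivalent to the following statement.

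\begin{theorem}\label{thobs}
If $\iota(\tau)>1/3$ and Assumption \ref{as} holds, then \eqref{obs} holds for some $C>0$.
\end{theorem}

Throughout, $C$ may change from line to line and is independent of $z^0$.

\begin{remark}
In the counterexamples of Corollary \ref{cor} and Theorem \ref{never} we have $\sD=0$. Each sample path of \eqref{adj} then solves a deterministic system, and Theorem \ref{thobs} applies to that system on every short interval $(0,t)$. So $z_2=0$ in $Q_0$ forces $z(t)=0$ for all small $t$, and hence $z^0=0$. These systems are therefore observable path by path and approximately controllable. Only the estimate in mean square fails.
\end{remark}

The control of backward stochastic parabolic systems by one force was studied by Li and L\"u \cite{LL} for two heat equations, and by Boulite, Elgrou and Maniar \cite{BEM} for second order cascades. Hern\'andez-Santamar\'ia and Peralta \cite{HP} treated a system of mixed order, and Fadili \cite{Fad} obtained a rank condition for constant couplings. The cascade results in \cite{LL,BEM,Wang} assume a sign and a lower bound that are uniform in $\omega$. It is asked in \cite[Remark 1.3]{BEM} whether a nonvanishing coupling, or a lower bound on its modulus, would suffice. Theorem \ref{never} answers both questions negatively for \eqref{sys}, and its proof also applies to the second order setting of \cite{BEM} (Remark \ref{second}).

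Two recent papers on forward equations are related in spirit. L\"u and Wang \cite{LW} pass from pathwise to stochastic controllability with the help of a control in the diffusion, and they point out the need for square integrable pathwise controls. Huang and Liu \cite{HL} show that one localized drift control can be insufficient for the forward stochastic heat equation. We know of no earlier counterexample for \eqref{sys} under a pathwise version of Wang's assumption, and of no earlier threshold for the lifetime of the coupling.

The mechanism is as follows. A wave packet that is placed away from $G_0$ and survives for a time $t$ can be hidden up to an error $\exp(-ct^{-1/3})$. An adapted potential can turn it into a slowly decaying function on an event of our choice, and let it die out elsewhere. Hence one can afford to wait for an event of probability $\exp(-t^{-\beta})$, $\beta<1/3$, on which the coupling has disappeared. A general accessible event is reached through a chain of such conversions. Passing from one exponential solution to another by means of a small coefficient is an idea from the counterexamples of Pli\'s \cite{Plis} and Meshkov \cite{Mesh}. Here each passage is made only on the paths for which the event is still possible.

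For the converse we need observability in time $h$ at cost $\exp(h^{-k})$, for every $k>1/3$. The exponent $1/3$ is familiar for time-independent deterministic equations \cite{EMZ,LRR}. The weights in \cite{GK,Wang}, which allow bounded potentials, lead to the exponent $1/2$. We therefore prove the following auxiliary Carleman estimate.

\begin{theorem}\label{carl}
Let $G_2$ be a ball with $\overline{G_2}\subset G$, and let $\eps\in(0,1)$. There are $C_0,s_0>0$ with the following property. Let $s\ge s_0$ and $[t_0,t_1]\subset[0,T]$, and let $\vartheta\in C^2([t_0,t_1])$ satisfy
\begin{equation}\label{theta}
|\vartheta'|\le s^{4-\eps},\qquad \vartheta''\le s^{3-\eps}(|\vartheta'|+s^3).
\end{equation}
If $f\in L^2_{\mathbb F}(t_0,t_1;L^2(G)^2)$, $d\varphi+A\varphi\,dt=(\sM\varphi+f)\,dt+\sD\varphi\,dW$ and $\varphi(t_0)=\varphi(t_1)=0$, then
\[
\E\int_{t_0}^{t_1}e^{-2\vartheta}|\varphi|^2dt\le e^{C_0s}\,\E\int_{t_0}^{t_1}e^{-2\vartheta}\big(|f|^2+|\varphi|^2_{L^2(G_2)}\big)dt .
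\]
\end{theorem}

Section \ref{s2} collects the preliminary results. Theorem \ref{carl} is proved in Section \ref{s3}, and Theorem \ref{thobs} in Section \ref{s4}. Section \ref{s5} contains the counterexamples. An elliptic inequality used in Section \ref{s3} is proved in the appendix.

\section{Preliminary results}\label{s2}

Let $z$ solve \eqref{adj}, and put $\En(t)=\E|z(t)|^2$. By It\^o's formula,
\[
d|z|^2=\big(-2|\Delta z|^2+2\langle\sM z,z\rangle+|\sD z|^2\big)dt+|z|^2d\mathcal M,\qquad
\mathcal M(t)=\int_0^t\frac{2\langle\sD z,z\rangle}{|z|^2}\,dW ,
\]
with $0/0=0$. The integrand in $\mathcal M$ is bounded, and the drift is at most $C|z|^2$. Dividing by the stochastic exponential of $\mathcal M$, we obtain for $0\le r\le t\le T$
\begin{equation}\label{path}
|z(t)|^2\le C|z(r)|^2e^{\mathcal M(t)-\mathcal M(r)},\qquad
\E\big(|z(t)|^4\mid\F_r\big)\le C|z(r)|^4,\qquad \En(t)\le C\En(r).
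\end{equation}

Next suppose that $dZ+AZ\,dt=F\,dt+\sD Z\,dW$ on $(t_0,t_1)\subset(0,T)$, with $Z(t_0)=0$ and $F\in L^2_{\mathbb F}(t_0,t_1;L^2(G)^2)$. The operator $\sD$ is bounded on $L^2(G)^2$ and on $H^2_0(G)^2$. The energy estimates in these two spaces, together with elliptic regularity, give
\begin{equation}\label{reg}
\E\int_{t_0}^{t_1}|\Delta Z|^2dt\le C\,\E\int_{t_0}^{t_1}\big(|Z|^2+|Z||F|\big)dt,\qquad
\E\int_{t_0}^{t_1}\|Z\|_{H^4}^2dt\le C\,\E\int_{t_0}^{t_1}|F|^2dt .
\end{equation}

We shall use the exponential martingale inequality in the following form. If $X$ is an It\^o process with bounded drift and diffusion, and $0<\kappa<1/2$, then for small $t$
\begin{equation}\label{expm}
\Pb\Big(\sup_{t/2\le r\le t}|X(r)-X(t/2)|>t^\kappa\ \Big|\ \F_{t/2}\Big)\le C\exp(-t^{2\kappa-1}/C).
\end{equation}
Note also that $E^t=E$ if $E\in\F_\delta$ and $t\ge\delta$. Consequently,
\begin{equation}\label{simple}
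E\in\F_\delta\ \text{ and }\ \Pb(E)\ge\exp(-\delta^{-\beta})\quad\Longrightarrow\quad E\text{ is $\beta$-accessible}.
\end{equation}

\begin{lemma}\label{exit}
Let $X$ be an It\^o process in $\R^d$ with bounded drift and diffusion. Let $c>0$, $0\le\gamma<1/2$ and $\tau=\inf\{t>0:|X(t)-X(0)|\ge ct^\gamma\}$. Then $\iota(\tau)\ge1-2\gamma$, with equality if $X=W$.
\end{lemma}

\begin{proof}
Let $0<\beta<1-2\gamma$, and choose $\kappa\in(\gamma,1/2)$ with $\beta<1-2\kappa$. Put $t_j=2^{-j}\delta$, and let $B_j$ be the event in \eqref{expm} with $t=t_j$. If $\delta$ is small, then outside $\bigcup_{j\ge0}B_j$ we have $|X(t)-X(0)|\le Ct^\kappa<ct^\gamma$ on $(0,\delta]$, so that $\tau>\delta$. A $\beta$-accessible event $E\subset\{\tau\le\delta\}$ would therefore satisfy
\[
\Pb(E)\le\sum_{j\ge0}\Pb(B_j\cap E^{t_{j+1}})\le \Pb(E)\sum_{j\ge0}C\exp\big(t_{j+1}^{-\beta}-t_j^{2\kappa-1}/C\big).
\]
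The last sum is less than $1$ for small $\delta$, so there is no such event.

Now let $X=W$ and $\beta>1-2\gamma$. For small $\delta$, the event $\{W(\delta)\ge c\delta^\gamma\}\subset\{\tau\le\delta\}$ has probability at least $\exp(-\delta^{-\beta})$. It is $\beta$-accessible by \eqref{simple}.
\end{proof}

Corollary \ref{cor} follows from Lemma \ref{exit} and Theorem \ref{main}. The next lemma is the only place where the index enters the proof of observability.

\begin{lemma}\label{bad}
Let $0<\beta<\min\{\iota(\tau),1/2\}$. There are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $t_j=2^{-j}\delta$,
\[
\E\big(\one_{\{\tau\le\delta\}}|z(\delta)|^2\big)\le C\sum_{j\ge0}\exp(-t_j^{-\beta})\,\En(t_{j+1}).
\]
\end{lemma}

\begin{proof}
Since $\beta<\iota(\tau)$, for all small $\delta$ the set $\{\tau\le\delta\}$ contains no $\beta$-accessible event of $\F_\delta$. Put $\rho=\min_{0\le t\le\delta}|z(t)|^2$ and $E_r=\{\tau\le\delta,\ \rho>r\}$ for $r>0$. If $\Pb(E_r)>0$, there is $t>0$ with $\Pb(E_r)<\exp(-t^{-\beta})\Pb(E_r^t)$, and necessarily $t<\delta$. Choose $j$ with $t_{j+1}<t\le t_j$. The event $\{|z(t_{j+1})|^2>r\}$ belongs to $\F_t$ and contains $E_r$, so it contains $E_r^t$. In all cases,
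\[
\Pb(E_r)\le\sum_{j\ge0}\exp(-t_j^{-\beta})\,\Pb\big(|z(t_{j+1})|^2>r\big).
\]
Integration in $r$ gives the desired bound with $\rho$ in place of $|z(\delta)|^2$.

Let $B_j$ be the event in \eqref{expm} with $X=\mathcal M$, $t=t_j$ and $\kappa=1/4$. Outside $\bigcup_jB_j$ we have $|\mathcal M|\le C$ on $[0,\delta]$, and so $|z(\delta)|^2\le C\rho$ by \eqref{path}. The conditional Cauchy--Schwarz inequality, \eqref{path} and \eqref{expm} give
\[
\E\big(\one_{B_j}|z(\delta)|^2\big)\le C\exp(-t_j^{-1/2}/C)\,\En(t_{j+1}).
\]
Since $\beta<1/2$, the lemma follows.
\end{proof}

We turn to the wave packets used in the counterexamples.

\begin{lemma}\label{packet}
There is $K_1=K_1(n)\ge1$ with the following property. Let $m\ge1$ be an integer and $N>0$, and let $\chi\in C_c^\infty(G)$ satisfy $|\partial^\alpha\chi(x)|\le(N/K_1)^{|\alpha|}$ for all $x$ and $|\alpha|\le4m$. Then there is a function $U$ such that, for all $t\ge0$,
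\[
\big|e^{-tA}(\chi\cos Nx_1)-U(t)\big|\le |G|^{1/2}e^{-m},\qquad
\operatorname{supp}U(t)\subset\operatorname{supp}\chi,\qquad \|U(t)\|_{L^\infty}\le e^{-N^4t/2},
\]
and $U=e^{-N^4t}\cos Nx_1$ in the interior of $\{\chi=1\}$.
\end{lemma}

\begin{proof}
We have $\Delta^2(e^{iNx_1}f)=e^{iNx_1}(N^4+P)f$, where $P=\sum_{1\le|\alpha|\le4}c_\alpha N^{4-|\alpha|}\partial^\alpha$ and the constants $c_\alpha$ depend only on $n$. Take $K_1=e\sum|c_\alpha|$. Then $\|P^l\chi\|_{L^\infty}\le(N^4/e)^l$ for $l\le m$. The function
\[
U=\operatorname{Re}\Big(e^{iNx_1-N^4t}\sum_{l=0}^{m-1}\frac{(-t)^l}{l!}P^l\chi\Big)
\]
has the last three properties, and $U(0)=\chi\cos Nx_1$. Moreover,
\[
(\partial_t+\Delta^2)U=\operatorname{Re}\Big(e^{iNx_1-N^4t}\frac{(-t)^{m-1}}{(m-1)!}P^m\chi\Big).
\]
The norm of this function in $L^1(0,\infty;L^\infty(G))$ is at most $N^{-4m}(N^4/e)^m=e^{-m}$. Duhamel's formula finishes the proof.
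\end{proof}

Let $B_r$ be the ball of radius $r$ centred at $0$. We use the Ehrenpreis cutoffs (see \cite[Section 1.4]{Hor}). For $r,d>0$ and $m\ge1$ there is $\chi\in C_c^\infty(B_{r+d})$ with
\begin{equation}\label{ehr}
0\le\chi\le1,\qquad\chi=1\text{ on }B_r,\qquad \|\partial^\alpha\chi\|_{L^\infty}\le(K_2m/d)^{|\alpha|}\quad\text{for }|\alpha|\le4m,
\end{equation}
where $K_2=K_2(n)$. It is obtained by convolving $\one_{B_{r+d/2}}$ with $4m$ mollifiers of radius $d/(16m)$.

Finally we introduce the spatial weight. Let $G_3$ be a ball with $\overline{G_3}\subset G_2$. By \cite[Lemma 1.1]{FI} there is $\eta\in C^\infty(\overline G)$ with $\eta>0$ in $G$, $\eta=0$ on $\Gamma$, and $\nabla\eta\ne0$ on $\overline G\setminus G_3$. Extend $\eta$ to a function in $C_c^\infty(\R^n)$, and put
\[
\psi=e^{\lambda\eta}-1,\qquad L=-e^{s\psi}\Delta e^{-s\psi},\qquad S_0=\tfrac12(L^2+L^{*2}),\qquad
\|v\|_k=\big\|(s^2-\Delta)^{k/2}v\big\|_{L^2(\R^n)} .
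\]

\begin{lemma}\label{ell}
For a suitable fixed $\lambda$ there are $c,C,\eps_0>0$ such that the following holds for large $s$. If $\mu\in\R$, $|\mu|\le\eps_0s^4$ and $S=S_0+\mu$, then every real $v\in H^4(G)$ with compact support in $G$ satisfies
\[
c\big(s^2\|v\|_2^2+s^3|\mu|\,|v|^2\big)\le|Sv|^2+\tfrac12\big(|L^2v|^2-|L^{*2}v|^2\big)+Cs^7\|v\|^2_{H^3(G_2)} .
\]
\end{lemma}

The proof is given in Appendix \ref{app}.

\section{Proof of the Carleman estimate}\label{s3}

\begin{proof}[Proof of Theorem \ref{carl}]
All time integrals are over $(t_0,t_1)$, and $s$ is large. Put $Z=e^{-\vartheta}\varphi$, $F=e^{-\vartheta}f$ and
\[
I=\E\int|Z|^2dt,\qquad I_0=\E\int\big(|F|^2+|Z|^2_{L^2(G_2)}\big)dt .
\]
We have $dZ+AZ\,dt=(\sM Z+F-\vartheta'Z)\,dt+\sD Z\,dW$. By \eqref{reg} and \eqref{theta},
\begin{equation}\label{rough}
\E\int|\Delta Z|^2dt\le C(s^{4-\eps}I+I_0),\qquad \E\int\|Z\|^2_{H^4}dt\le C(s^8I+I_0).
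\end{equation}

\textbf{Step 1.} We first estimate $Z$ away from the boundary. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The process $v=e^{s\psi}\chi(s\psi)Z$ is supported in a fixed compact subset of $G$, and
\[
dv+(L^2+\vartheta')v\,dt=(\sM v+\tilde f)\,dt+\sD v\,dW,\qquad
\tilde f=e^{s\psi}\big(\chi(s\psi)F+[\Delta^2,\chi(s\psi)]Z\big).
\]
The commutator is supported where $s\psi\le2$. Hence $|\tilde f|\le e^{Cs}|F|+Cs^4\|Z\|_{H^3}$, and \eqref{rough} gives
\begin{equation}\label{ftilde}
\E\int|\tilde f|^2dt\le Cs^{16}I+e^{Cs}I_0 .
\end{equation}

Write $L^2+\vartheta'=S+S_a$, where $S=S_0+\vartheta'$ is symmetric and $S_a=\frac12(L^2-L^{*2})$ is skew-symmetric. Then $2\langle Sv,S_av\rangle=\frac12(|L^2v|^2-|L^{*2}v|^2)$. Apply It\^o's formula to $\langle Sv,v\rangle$; this is justified by \eqref{rough} and mollification in $x$. Since $v(t_0)=v(t_1)=0$, we get
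\[
\E\int\Big(2|Sv|^2+\tfrac12\big(|L^2v|^2-|L^{*2}v|^2\big)\Big)dt
=\E\int\Big(\vartheta''|v|^2+2\langle Sv,\sM v+\tilde f\rangle+\langle S\sD v,\sD v\rangle\Big)dt .
\]
The terms on the right satisfy
\begin{gather*}
\vartheta''|v|^2\le s^{-\eps}\big(s^3|\vartheta'|\,|v|^2+s^2\|v\|_2^2\big),\qquad
|\langle S\sD v,\sD v\rangle|\le C\|v\|_2^2,\\
2\langle Sv,\sM v+\tilde f\rangle\le|Sv|^2+C|v|^2+2|\tilde f|^2 .
\end{gather*}
Apply Lemma \ref{ell} with $\mu=\vartheta'(t)$ to both components of $v$. After absorption,
\[
\E\int|v|^2dt\le C\,\E\int\big(|\tilde f|^2+s^7\|v\|^2_{H^3(G_2)}\big)dt .
\]
Interpolation in $G_2$ gives $s^7\|v\|^2_{H^3(G_2)}\le\|Z\|^2_{H^4}+e^{Cs}|Z|^2_{L^2(G_2)}$. With \eqref{rough} and \eqref{ftilde}, this yields $\E\int|v|^2dt\le Cs^{16}I+e^{Cs}I_0$. Put $\rho=9s^{-1}\log s$. On $\{\psi\ge\rho\}$ we have $v=e^{s\psi}Z$ and $e^{2s\psi}\ge s^{18}$. Therefore
\begin{equation}\label{inner}
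\E\int|Z|^2_{L^2(G\cap\{\psi\ge\rho\})}dt\le Cs^{-2}I+e^{Cs}I_0 .
\end{equation}

\textbf{Step 2.} The remaining layer is controlled by dissipation. In $G$ we have $\psi\ge C^{-1}\operatorname{dist}(\cdot,\Gamma)$. Hardy's inequality in $H_0^2(G)$ thus gives $|\psi^{-2}Z|\le C|\Delta Z|$. By \eqref{rough},
\[
\E\int|Z|^2_{L^2(G\cap\{\psi<\rho\})}dt\le C\rho^4\,\E\int|\Delta Z|^2dt\le Cs^{-\eps}(\log s)^4I+CI_0 .
\]
Adding \eqref{inner} and absorbing the terms in $I$, we obtain $I\le e^{C_0s}I_0$.
\end{proof}

\section{Proof of the observability estimate}\label{s4}

Fix a ball $G_2$ with $\overline{G_2}\subset G_1$, and put $\mathcal O=\E\int_{Q_0}z_2^2\,dx\,dt$.

\begin{proposition}\label{interp}
Let $k_0>1/3$. There are $C_1,h_0>0$ such that, if $0<h\le h_0$, $[r,r+h]\subset[0,T]$ and $s\ge h^{-k_0}$, then
\[
\En(r+h)\le e^{C_1s}\,\E\int_r^{r+h}|z|^2_{L^2(G_2)}dt+e^{-s}\En(r).
\]
\end{proposition}

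\begin{proof}
Choose $\eps\in(0,1)$ with $3-2\eps>1/k_0$, and take $C_0$ from Theorem \ref{carl}. Put
\[
C_1=C_0+1,\qquad b=s^{3-2\eps},\qquad t_*=r+h/2,\qquad \vartheta(t)=\cosh\big(b(t-t_*)\big).
\]
The interval $[t_0,t_1]=\{\vartheta\le2C_1s\}$ has length at most $2b^{-1}\log(4C_1s)$. If $h_0$ is small, then $s$ is large and this length is at most $s^{-1/k_0}\le h$. On $[t_0,t_1]$ we have $|\vartheta'|\le2C_1sb$ and $\vartheta''\le b|\vartheta'|+b^2$, so \eqref{theta} holds.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Apply Theorem \ref{carl} to $\varphi=\chi(\vartheta/(C_1s))z$. The source term satisfies $e^{-\vartheta}|f|\le Cs^3e^{-C_1s}|z|$. For $|t-t_*|\le1/b$ we have $e^{-\vartheta}|\varphi|\ge e^{-2}|z|$. Using \eqref{path} on both sides, we obtain
\[
b^{-1}\En(r+h)\le Ce^{C_0s}\Big(\E\int_r^{r+h}|z|^2_{L^2(G_2)}dt+s^6e^{-2C_1s}\En(r)\Big).
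\]
For large $s$ this implies the claim.
\end{proof}

We remove $z_1$ from the local term by testing one equation against the other, as in \cite{LL,Wang}.

\begin{lemma}\label{elim}
Under Assumption \ref{as}, if $0<h\le1$ and $[r,r+3h]\subset[0,T]$, then
\[
\E\int_{r+h}^{r+2h}|z_1|^2_{L^2(G_2)}dt\le Ch^{-1/2}\En(r)^{1/2}\mathcal O^{1/2}+C\int_r^{r+3h}\E\big(\one_{\{\tau\le t\}}|z(t)|^2\big)dt .
\]
\end{lemma}

\begin{proof}
Take $\theta\in C_c^\infty(r,r+3h)$ with $\theta=1$ on $[r+h,r+2h]$ and $|\theta'|\le C/h$. Take $\zeta\in C_c^\infty(G_1)$ with $\zeta=1$ on $G_2$. Both functions have values in $[0,1]$. By \eqref{reg} and \eqref{path},
\[
\E\int\big(\|\theta z\|^2_{H^4}+|\theta'z|^2\big)dt\le Ch^{-1}\En(r).
\]
It\^o's formula for $\theta\langle\zeta z_1,z_2\rangle$ gives
\begin{align*}
\E\int\theta\langle\zeta a_2z_1,z_1\rangle dt
=\E\int\big\langle&\theta'\zeta z_1-\theta\zeta\Delta^2z_1-\theta\Delta^2(\zeta z_1)\\
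&+\theta\zeta\big((a_3b_3-a_1-b_2)z_1-b_1z_2\big),\,z_2\big\rangle dt .
\end{align*}
The first factor on the right is supported in $G_1$. So the right side has modulus at most $Ch^{-1/2}\En(r)^{1/2}\mathcal O^{1/2}$. For the left side, one of $\pm a_2$ is at least $\sigma-C\one_{\{\tau\le t\}}$ on $G_1$.
\end{proof}

The last step is a variant of the telescoping argument of Miller \cite{Mil}.

\begin{proof}[Proof of Theorem \ref{thobs}]
Fix $1/3<k_0<k<\beta<\min\{\iota(\tau),1/2\}$. For small $\delta>0$ put
\[
X=\sup_{0<t\le\delta}\exp(-t^{-k})\,\En(t).
\]
This is finite by \eqref{path}. The constants below do not depend on $\delta$. Since $k<\beta$, Lemma \ref{bad} gives, for $0<t\le\delta$,
\begin{equation}\label{badX}
\E\big(\one_{\{\tau\le t\}}|z(t)|^2\big)\le CX\sum_{j\ge0}\exp\big((2^{-j-1}t)^{-k}-(2^{-j}t)^{-\beta}\big)\le CX\exp(-t^{-\beta}/2).
\end{equation}
Take $C_1$ from Proposition \ref{interp}. Put $\kappa=1/(2C_1+2)$, and define $q\in(0,1)$ by $q^{-k}=1+\kappa/2$. Given $t\in(0,\delta]$, set
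\[
r=qt,\qquad h=(1-q)t/3,\qquad s=\kappa t^{-k}.
\]
If $\delta$ is small, then $h\le h_0$, $s\ge h^{-k_0}$ and $h^{-1}\le e^s$. Apply Proposition \ref{interp} on $[r+h,r+2h]$, and then Lemma \ref{elim}, \eqref{badX} and \eqref{path}. We get
\begin{align*}
\En(t)&\le Ce^{C_1s}\Big(\mathcal O+h^{-1/2}\En(r)^{1/2}\mathcal O^{1/2}+X\exp(-t^{-\beta}/2)\Big)+Ce^{-s}\En(r)\\
&\le Ce^{(2C_1+2)s}\Big(\mathcal O+X\exp(-t^{-\beta}/2)\Big)+Ce^{-s}\En(qt).
\end{align*}
Here $(2C_1+2)s=t^{-k}$ and $\En(qt)\le X\exp((1+\kappa/2)t^{-k})$. Multiplying by $\exp(-t^{-k})$ and taking the supremum over $t$, we find
\[
X\le C\mathcal O+C\big(\exp(-\delta^{-\beta}/2)+\exp(-\kappa\delta^{-k}/2)\big)X .
\]
Fix $\delta$ so small that the last term is at most $X/2$. Then $\En(T)\le C\En(\delta)\le C\exp(\delta^{-k})\mathcal O$.
\end{proof}

\section{Proof of the lack of null controllability}\label{s5}

In this section $\overline{G_0}\ne\overline G$ and $a_3=b_1=b_2=b_3=0$. After a translation, there is a ball $B=B_{2R}$ with $\overline B\subset G\setminus\overline{G_0}$. We take $z_2(0)=0$, so that \eqref{adj} reads
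\[
\partial_tz_1+Az_1+a_1z_1=0,\qquad z_2(t)=-\int_0^te^{-(t-r)A}(a_2z_1)(r)\,dr .
\]
Thus $\E\int_{Q_0}z_2^2\,dx\,dt=\mathcal N(a_2z_1)^2$, where $\mathcal N$ is the seminorm
\[
\mathcal N(f)=\Big(\E\int_0^T\Big|\int_0^te^{-(t-r)A}f(r)\,dr\Big|^2_{L^2(G_0)}dt\Big)^{1/2}\le C\sup_{0\le t\le T}\big(\E|f(t)|^2\big)^{1/2}.
\]
Let $\mathcal K$ be the set of adapted real processes $a=a(\omega,t)$ with $|a|\le1$. We first treat a single accessible event.

\begin{lemma}\label{block}
There are $c_*,C_*>0$ and $\eps_*\in(0,1)$ with the following property. Let $0<\beta<1/3$, $0<\eps<\min\{1,T\}$ and $p\in\mathbb N$. For all sufficiently small $\delta$ and every $\beta$-accessible $E\in\F_\delta$, there are $z_1^0\in L^2(G)$ and a smooth potential $V$ such that:
\begin{enumerate}
\item[(a)] $[V]_p\le\eps$, and $V$ vanishes for $t$ outside a deterministic compact subset of $(0,\eps)$.
\item[(b)] Let $V'$ be adapted, with $|V'|\le\eps_*$ and $V'=0$ for $t\le\eps$. Let $z_1$ solve $\partial_tz_1+(A+V+V')z_1=0$, $z_1(0)=z_1^0$. Then $\E|z_1(T)|^2\ge c_*^2$, and $z_1=z^{\rm h}+z^{\rm v}$, where
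\[
\sup_{a\in\mathcal K}\mathcal N(az^{\rm h})\le\eps,\qquad z^{\rm v}=0\text{ outside }E\times(\delta,T],\qquad \sup_t\E|z^{\rm v}(t)|^2\le C_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C$ in this proof depend only on $G$, $B$ and $T$.

\textbf{Step 1. The scales.} Put
\[
t_j=8^{-j/\beta}\delta\ \ (j\ge-1),\qquad m_j=8^j\lceil\delta^{-\beta}\rceil\ \ (j\ge0),\qquad
N_0=0,\qquad N_j^4=\frac{m_j}{16\,t_{j-1}}\ \ (j\ge1).
\]
We take $\delta$ so small that $t_{-1}\le\eps$. Then $t_{j-1}\ge512\,t_j$ and $t_j^{-\beta}\le m_j\le2t_j^{-\beta}$. The events $E_j=E^{t_j}\in\F_{t_j}$ increase with $j$, and $E_0=E$. By accessibility,
\begin{equation}\label{prob}
\Pb(E_j)\le e^{m_j}\Pb(E).
\end{equation}
Choose $J\ge1$ with $e^{m_J}\Pb(E)\ge1$, and redefine $E_J=\Omega$. Then \eqref{prob} holds for $0\le j\le J$.

For $j\ge1$ let $d_j=K_1K_2m_j/N_j$. This is at most $t_j^{(1-3\beta)/4}$ times a constant depending on $n$ and $\beta$. Since $\beta<1/3$, for small $\delta$ we have
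\begin{equation}\label{room}
d_1+\dots+d_J\le R .
\end{equation}
Put $r_0=R$ and $r_j=r_{j-1}+d_j$. Fix a nonzero $\chi_0\in C_c^\infty(B_R)$ with $0\le\chi_0\le1$, independent of $\delta$. For $1\le j\le J$ take $\chi_j\in C_c^\infty(B_{r_j})$ from \eqref{ehr} with $(r,d,m)=(r_{j-1},d_j,m_j)$. Then Lemma \ref{packet} applies to $\chi_j$ with $m=m_j$ and any $N\ge N_j$. For $0\le j\le J$ define
\[
g_j=\chi_j\big(\cos N_jx_1+\cos N_j'x_1\big),\qquad N_j'=2N_{j+1}-N_j\ge N_{j+1}.
\]

\textbf{Step 2. The potential and the packets.} Fix $\varrho\in C_c^\infty(1,2)$ with $\varrho\ge0$ and $\int\varrho=1$. For $0\le j<J$ put
\[
\varrho_j(t)=e^{-m_j}t_j^{-1}\varrho(t/t_j),\qquad
V_j=-2\varrho_j(t)\chi_j(x)\cos\big((N_{j+1}-N_j)x_1\big),\qquad V=\sum_{j<J}\one_{E_j}V_j .
\]
The process $V$ is adapted, because $V_j$ is supported in $t_j<t<2t_j$. We have $t_j^{-1},N_{j+1}\le m_j^{1/\beta}$. So for $p\le4m_0$ the $C^p$ norm of $V_j$ is at most a constant $C_p$ times $m_j^{p/\beta}e^{-m_j}$. This proves (a) for small $\delta$. Note also that
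\begin{equation}\label{convert}
-V_j\cos N_{j+1}x_1=\varrho_jg_j,\qquad \int\|V_j(t)\|_{L^\infty}dt\le2e^{-m_j}.
\end{equation}

We define positive measures $\pi_j$ on $[0,2t_j]$, with total masses $\alpha_j$, by downward induction. Let $\pi_J$ be the point mass at $0$ of size $\alpha_J>0$, and set
\[
c_j(t)=\int_{[0,t]}e^{-N_j^4(t-r)}\pi_j(dr),\qquad \pi_{j-1}(dt)=\varrho_{j-1}(t)c_j(t)\,dt\qquad(j=J,\dots,1).
\]
All the $\alpha_j$ are positive multiples of $\alpha_J$. We choose $\alpha_J$ so that $\alpha_0^2\,\Pb(E)=1$. Put
\[
z_1^0=\alpha_Jg_J,\qquad w_j(t)=\int_{[0,t]}e^{-(t-r)A}g_j\,\pi_j(dr)\qquad(0\le j\le J).
\]
Then $|w_j(t)|\le C\alpha_j$, and $w_j(t)=0$ for $t\le t_j$ if $j<J$.

Since $2t_jN_{j+1}^4=m_j$, we have $\alpha_j\ge e^{-2m_j}\alpha_{j+1}$. Hence $\alpha_j\le\alpha_0e^{2m_j/7}$. By \eqref{prob}, the random variable $\mathcal R=\sum_{j=0}^J\one_{E_j}\alpha_je^{-m_j}$ satisfies
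\begin{equation}\label{R}
(\E\mathcal R^2)^{1/2}\le\sum_{j\ge0}e^{(1/2+2/7-1)m_j}\le Ce^{-m_0/5}.
\end{equation}
The right side tends to $0$ with $\delta$.

For $1\le j\le J$, Lemma \ref{packet} gives
\begin{align}
|e^{-rA}w_j(t)|_{L^2(G_0)}&\le C\alpha_je^{-m_j}&&\text{for all }r,t\ge0,\label{w1}\\
|w_j(t)|&\le C\alpha_je^{-m_j}&&\text{for }t\ge t_{j-2},\label{w2}\\
|w_j(t)-c_j(t)\cos N_jx_1|_{L^2(B_{r_{j-1}})}&\le C\alpha_je^{-m_j}&&\text{for }t\ge t_{j-1}.\label{w3}
\end{align}
Indeed, \eqref{w1} holds because $\operatorname{supp}\chi_j\subset B$. For \eqref{w2}, note that $N_j^4(t_{j-2}-2t_j)/2\ge8m_j$. For \eqref{w3}, we have $\chi_j=1$ on $B_{r_{j-1}}$, and the packet of frequency $N_j'$ has decayed, since $N_{j+1}^4(t_{j-1}-2t_j)/2\ge8m_{j+1}$.

\textbf{Step 3. Comparison with the exact solution.} Let $\hat w$ solve
\[
\partial_t\hat w+(A+V')\hat w=\varrho_0c_1g_0,\qquad \hat w(0)=0 .
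\]
Then $\hat w=w_0$ on $[0,t_{-1}]$ and $|\hat w-w_0|\le C\eps_*\alpha_0$ on $[0,T]$. Put
\[
z^{\rm v}=\one_E\hat w,\qquad \tilde z=z^{\rm v}+\sum_{j=1}^J\one_{E_j}w_j .
\]
The process $z^{\rm v}$ has the two properties stated in (b), and $\tilde z(0)=z_1^0$. On $E_j$ all the events $E_i$ with $i\ge j$ occur. On the support of $V_j$, all the $w_i$ with $i<j$ vanish. Hence, by \eqref{convert},
\[
\partial_t\tilde z+(A+V+V')\tilde z
=\sum_{j<J}\one_{E_j}V_j\Big(w_j+\big(w_{j+1}-c_{j+1}\cos N_{j+1}x_1\big)+\sum_{i=j+2}^Jw_i\Big)+V'\sum_{i=1}^J\one_{E_i}w_i .
\]
By \eqref{convert}, the term $V_jw_j$ has norm at most $C\alpha_je^{-m_j}$ in $L^1(0,T;L^2(G))$. The next term is controlled by \eqref{w3}, because $\operatorname{supp}\chi_j\subset B_{r_j}$. All remaining terms are controlled by \eqref{w2}. So the right side has norm at most $C\mathcal R$ in $L^1(0,T;L^2(G))$. Since $|V+V'|\le2$, it follows that
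\begin{equation}\label{close}
\sup_{0\le t\le T}|z_1(t)-\tilde z(t)|\le C\mathcal R .
\end{equation}
Let $z^{\rm h}=z_1-z^{\rm v}$. Every $a\in\mathcal K$ commutes with $e^{-rA}$. So \eqref{w1} and \eqref{close} give $\mathcal N(az^{\rm h})\le C(\E\mathcal R^2)^{1/2}$. By \eqref{R}, this is at most $\eps$ for small $\delta$.

It remains to bound $z_1(T)$ from below. By \eqref{w2} and \eqref{close}, $|z_1(T)-z^{\rm v}(T)|\le C\mathcal R$. The function $w_0(T)/\alpha_0$ is an average of $e^{-(T-r)A}g_0$ over $r\in(\delta,2\delta)$. As $\delta\to0$, the function $g_0=\chi_0(1+\cos2N_1x_1)$ tends weakly to $\chi_0$, and $e^{-(T-r)A}$ tends in norm to the compact operator $e^{-TA}$. Therefore, uniformly in $E$,
\[
(\E|z_1(T)|^2)^{1/2}\ge|e^{-TA}\chi_0|-C\eps_*-o(1).
\]
We take $c_*=|e^{-TA}\chi_0|/2>0$ and $\eps_*$ small.
\end{proof}

Next we build one potential that serves infinitely many events.

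\begin{proposition}\label{glue}
Let $0<\beta<1/3$ and $\delta_l\to0$, and let $E_l\in\F_{\delta_l}$ be $\beta$-accessible. After passing to a subsequence, there are a smooth potential $a_1$ and solutions $z_{1,l}=z_l^{\rm h}+z_l^{\rm v}$ of $\partial_tz_1+(A+a_1)z_1=0$, with deterministic initial data, such that
\begin{gather*}
\liminf_{l\to\infty}\E|z_{1,l}(T)|^2>0,\qquad \lim_{l\to\infty}\ \sup_{a\in\mathcal K}\mathcal N(az_l^{\rm h})=0,\\
z_l^{\rm v}=0\text{ outside }E_l\times(\delta_l,T],\qquad\sup_t\E|z_l^{\rm v}(t)|^2\le C_* .
\end{gather*}
\end{proposition}

\begin{proof}
Suppose that potentials $V^i$ and data $z_{1,i}^0$ have been chosen for $i<l$. Choose $0<\eps_l<\min\{2^{-l}\eps_*,T\}$ so small that, for all $i<l$, we have $V^i=0$ for $t\le\eps_l$ and $\eps_l|z_{1,i}^0|\le2^{-l}$. Apply Lemma \ref{block} with $\eps=\eps_l$ and $p=l$ to a sufficiently late member of the given sequence. This defines $V^l$ and $z^0_{1,l}$.

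The sum $a_1=\sum_lV^l$ is a smooth potential, and $|a_1|\le1$. For the $l$th datum, use Lemma \ref{block}(b) with $V'=\sum_{i<l}V^i$. Adding the remaining potential $\sum_{i>l}V^i$ changes the solution by at most $C|z^0_{1,l}|\sum_{i>l}\eps_i\le C2^{-l}$ in $L^2(G)$, uniformly in $(\omega,t)$. We include this change in $z_l^{\rm h}$.
\end{proof}

By Proposition \ref{glue}, the estimate \eqref{obs} fails for every $a_2\in\mathcal K$ such that
\begin{equation}\label{kill}
\mathcal N(a_2z_l^{\rm v})\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Since $\iota(\tau)<1/3$, there are $\beta<1/3$, $\delta_l\to0$ and $\beta$-accessible events $E_l\in\F_{\delta_l}$ with $E_l\subset\{\tau\le\delta_l\}$. Take $a_1$ from Proposition \ref{glue}. For $a_2=\one_{\{t<\tau\}}$ we have $a_2z_l^{\rm v}=0$, so \eqref{kill} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{never}]
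For $l\ge1$ put $p_l=4^{-l}/(1+\Phi(l))$. Choose $\delta_l\in(0,T)$ with $\delta_{l+1}\le\delta_l/4$ and $\exp(-\delta_l^{-1/4})\le p_l/2$. Let $F_l$ be an event of probability $p_l$ determined by $W(\delta_l/2)-W(\delta_l/4)$. These events are independent. The events $E_l=F_l\setminus\bigcup_{i>l}F_i\in\F_{\delta_l/2}$ are disjoint, and $p_l/2\le\Pb(E_l)\le p_l$. By \eqref{simple} they are $\frac14$-accessible. Take $a_1$ from Proposition \ref{glue}, and let $l$ run through the subsequence, keeping the original labels.

(i) Let $\theta$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put
\[
a_2=1-\sum_l\one_{E_l}(1-1/l)\,\theta(t/\delta_l).
\]
Let $\sigma=1/l$ on $E_l$ and $\sigma=1$ elsewhere. Then $a_2$ is adapted, $\sigma\le a_2\le1$, and $\E\,\Phi(1/\sigma)\le\Phi(1)+1$. Since $a_2z_l^{\rm v}=z_l^{\rm v}/l$, \eqref{kill} holds.

(ii) Put $a_2=\operatorname{sgn}\sin(k_lt)$ on $E_l\times(\delta_l,T]$, with $\operatorname{sgn}0=1$, and $a_2=1$ elsewhere. The process $z_l^{\rm v}$ does not depend on the numbers $k_l$. The functions $\operatorname{sgn}\sin(kt)$ tend weakly-$*$ to $0$ as $k\to\infty$. By dominated convergence, $\mathcal N(\operatorname{sgn}\sin(kt)\,z_l^{\rm v})\to0$ for each fixed $l$. Choose $k_l$ so that this quantity is at most $1/l$. Then \eqref{kill} holds.
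\end{proof}

\begin{remark}\label{critical}
The strict inequality $\beta<1/3$ is used only for \eqref{room}. Suppose instead that $E\in\F_\delta$ and $\Pb(E)\ge\exp(-c_0\delta^{-1/3})$. In the proof of Lemma \ref{block}, take $t_j=512^{-j}\delta$, $m_j=8^j\lceil c_0\delta^{-1/3}\rceil$ and $J=1$. Then \eqref{prob} holds, and $d_1\le Cc_0^{3/4}$ for small $\delta$. So \eqref{room} holds if $c_0$ is small in terms of $n$ and $R$. The quantities $t_j^{-1}$ and $N_{j+1}$ are still polynomial in $m_j$, and the rest of the proof is unchanged. This applies to $E=\{W(\delta)\ge c\delta^{1/3}\}$ when $c^2\le c_0$, and gives a counterexample in Corollary \ref{cor} for $\gamma=1/3$ and such $c$.
\end{remark}

\begin{remark}\label{second}
Replace $A$ by the Dirichlet operator $-\Delta$, and $N^4$, $N_j^4$ by $N^2$, $N_j^2$. Lemma \ref{packet} then holds with $P=-2iN\partial_1-\Delta$. The numbers $d_j$ only become smaller, and Section \ref{s5} is otherwise unchanged. So Theorem \ref{never} is also true for two backward stochastic heat equations, which is a case of the system in \cite{BEM}.
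\end{remark}

\appendix
\section{Proof of Lemma \ref{ell}}\label{app}

By density we may take $v\in C_c^\infty(G)$. Orders of operators are counted in $(\partial,s)$. An operator of order $d$ is bounded from $\|\cdot\|_{k+d}$ to $\|\cdot\|_k$, uniformly in $s\ge1$. The commutator of operators of orders $d$ and $d'$ has order $d+d'-1$.

We have $L=(-\Delta-s^2|\nabla\psi|^2)+(2s\nabla\psi\cdot\nabla+s\Delta\psi)$, and therefore
\[
\mathcal C:=[L^*,L]=s\big(-8\operatorname{div}(\psi''\nabla\,\cdot\,)+8s^2\psi''(\nabla\psi,\nabla\psi)-2\Delta^2\psi\big).
\]
The principal symbols of $s^{-1}\mathcal C$ and $S_0$ are
\[
\mathfrak c=8\psi''(\xi,\xi)+8s^2\psi''(\nabla\psi,\nabla\psi),\qquad
\mathfrak p=(|\xi|^2-s^2|\nabla\psi|^2)^2-4s^2(\nabla\psi\cdot\xi)^2 .
\]
If $\mathfrak p=0$, then $|\xi|\le3s|\nabla\psi|$. Since $\psi''=e^{\lambda\eta}(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda\eta'')$, this gives
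\[
\mathfrak c\ge8e^{\lambda\eta}s^2|\nabla\psi|^2\big(\lambda^2|\nabla\eta|^2-10\lambda\|\eta''\|_{L^\infty}\big).
\]
Fix $\lambda$ so that the last factor is positive on $\overline G\setminus G_3$. Take $\zeta\in C_c^\infty(G_2)$ with $\zeta=1$ on $G_3$, and put $\Lambda^2=|\xi|^2+s^2$. By compactness and homogeneity, there is $K>0$ such that
\[
\mathfrak c+K\Lambda^{-6}\mathfrak p^2+K\zeta^2\Lambda^2\ge\Lambda^2/K\qquad\text{for }x\in\overline G,\ \xi\in\R^n,\ s>0.
\]
We use the semiclassical G\aa rding inequality \cite[Section 2]{LRL}, with small parameter $1/s$. It states that an operator of order $2$ whose principal symbol is at least $\Lambda^2/K$ over a compact set is bounded below by $\|w\|_1^2/(2K)$, for large $s$, on test functions $w$ supported in that set. Hence
\begin{equation}\label{gard}
cs\|w\|_1^2\le\langle\mathcal Cw,w\rangle+Cs\|S_0w\|_{-3}^2+Cs\|\zeta w\|_1^2,\qquad w\in C_c^\infty(G).
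\end{equation}

We first take $w=v$. We have $\langle\mathcal Cv,v\rangle=|Lv|^2-|L^*v|^2$ and $\|S_0v\|_{-3}\le Cs^{-1}(|Lv|+|L^*v|)$. So \eqref{gard} gives the classical estimate $cs\|v\|_1^2\le2|Lv|^2+Cs\|\zeta v\|_1^2$. Since $\|v\|_2\le|Lv|+Cs\|v\|_1$, we deduce
\begin{equation}\label{class}
s^2\|v\|_2^2\le Cs^3|Lv|^2+Cs^6\|v\|^2_{H^1(G_2)} .
\end{equation}

Next put $w_1=Lv$ and $w_2=L^*v$. Expanding the commutator gives
\[
[L^{*2},L^2]=2L^*\mathcal CL+2L\mathcal CL^*+[L^*,[L,\mathcal C]] .
\]
The last term is $s$ times an operator of order $4$. Therefore
\begin{equation}\label{comm}
\tfrac12\big(|L^2v|^2-|L^{*2}v|^2\big)\ge\langle\mathcal Cw_1,w_1\rangle+\langle\mathcal Cw_2,w_2\rangle-Cs\|v\|_2^2 .
\end{equation}
We have $S_0w_1=LSv-\mu w_1+[S_0,L]v$, and the same identity holds for $w_2$ with $L^*$ in place of $L$. It follows that
\[
\|S_0w_i\|_{-3}\le Cs^{-1}|Sv|+\eps_0\|w_i\|_1+C\|v\|_2,\qquad i=1,2 .
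\]
Apply \eqref{gard} to $w_1$ and $w_2$, with $\eps_0$ small, and use \eqref{comm}. For large $s$ we obtain
\begin{align*}
\tfrac12|Sv|^2+cs\big(\|w_1\|_1^2+\|w_2\|_1^2\big)
\le{}&|Sv|^2+\tfrac12\big(|L^2v|^2-|L^{*2}v|^2\big)\\
&+Cs\|v\|_2^2+Cs^7\|v\|^2_{H^3(G_2)} .
\end{align*}
Since $s^3|w_1|^2\le s\|w_1\|_1^2$, inequality \eqref{class} lets us add a multiple of $s^2\|v\|_2^2$ to the left side and absorb $Cs\|v\|_2^2$. Finally, $\mu|v|^2=\langle Sv,v\rangle-\langle w_1,w_2\rangle$, so that
\[
s^3|\mu|\,|v|^2\le|Sv|^2+s^2\|v\|_2^2+s\big(\|w_1\|_1^2+\|w_2\|_1^2\big).
\]
All the terms on the right have just been estimated. This proves the lemma.\qed

\end{document}
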